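\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\prox}{prox}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pw}[1]{^{\langle #1\rangle}}

\title{The Lipschitz constant of the proximal operator\\ of an induced matrix norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proximal operator of a matrix norm is nonexpansive for the Frobenius norm. In this article, its Lipschitz constant is determined when errors are measured in the matrix norm itself. For the induced $q$-norm on $n\times n$ matrices, this constant is at most $3$ if $q\in\{1,\infty\}$, of order $\log n$ if $q=2$, and of order $n^{\max(1/q,\,1-1/q)}$ for every other $q$. The last order is the largest that the equivalence of norms allows. More generally, the order is obtained for all induced $\ell_p\to\ell_q$ norms. It is below the trivial bound exactly when $p=1$, $q=\infty$ or $p=q=2$.
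\end{abstract}

\section{Introduction}

\subsection{Short problem statement}

For $1\le p,q\le\infty$, let $\ell_{p,q}$ denote the induced norm $\|X\|_{p,q}=\max_{\|a\|_p=1}\|Xa\|_q$ on $\R^{n\times m}$. We look for the smallest number $L=L_{p,q}(n,m)$ such that
\begin{equation}\label{eq:pb}
\|\prox_{\lambda\ell_{p,q}}(X)-\prox_{\lambda\ell_{p,q}}(X')\|_{p,q}\le L\,\|X-X'\|_{p,q}
\quad\text{for all } X,X' \text{ and } \lambda>0 .
\end{equation}
Cohen~\cite{cohen} computes the proximal operators of $\ell_{1,1}$ and $\ell_{\infty,\infty}$ by bisection on a slack variable. He shows that an error on this variable is not amplified in the output, because the resulting thresholding errors cannot cancel each other. Problem~\eqref{eq:pb} asks whether errors on the input behave as well, and whether the answer is shared by the other induced norms.

\subsection{Reminders}

\subsubsection{Stability of proximal operators}

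For a proper closed convex function $g$, the matrix $\prox_g(X)$ minimizes $g(U)+\frac12\|U-X\|_F^2$ over $U$. This map is nonexpansive for the Frobenius norm, and if $g$ is a norm then $X-\prox_g(X)$ is the projection of $X$ on the dual unit ball~\cite{moreau}. Passing through the Frobenius norm gives what we call the \emph{trivial bound},
\begin{equation}\label{eq:trivial}
L_{p,q}(n,m)\le\kappa_{p,q}(n,m):=\max_{A\ne0}\frac{\|A\|_{p,q}}{\|A\|_F}\cdot\max_{A\ne0}\frac{\|A\|_F}{\|A\|_{p,q}} .
\end{equation}

Work on proximal operators of induced norms has mostly been about computing them when $p=1$, see~\cite{quattoni,sra,bejar,cohen} and the recent linear-time method of~\cite{condat}. Lipschitz estimates for proximal operators in non-Euclidean vector norms are given in~\cite{davydov}, under a monotonicity assumption adapted to the norm.

The earlier result closest to~\eqref{eq:pb} concerns the matrix absolute value. Let $C_d$ be the best constant in
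\begin{equation}\label{eq:davies}
\big\|\,|A|-|B|\,\big\|_{2,2}\le C_d\,\|A-B\|_{2,2}\qquad(A,B\text{ symmetric of size } d).
\end{equation}
It is unbounded~\cite{kato}, and for $d\ge2$ it lies between two positive absolute multiples of $\log d$, see~\cite{davies} and the survey~\cite{bhatia}. The case $p=q=2$ of our problem follows easily, and no novelty is claimed for it. We know of no earlier treatment of the other cases.

\subsubsection{Induced norms}

Let $p'$ be the conjugate exponent of $p$. Since $\|X\|_{p,q}=\|X^T\|_{q',p'}$, we have $L_{p,q}(n,m)=L_{q',p'}(m,n)$, and likewise for $\kappa$. Setting a row or a column to zero does not increase an induced norm, so the proximal operator commutes with padding by zeros. Hence $L_{p,q}(n,m)$ is nondecreasing in $n$ and $m$. Letting $\lambda\to0$ shows that $L\ge1$.

The norm $\ell_{p,q}$ is easy to evaluate when $p=1$ (largest column norm), when $q=\infty$ (largest row norm) and when $p=q=2$. Evaluation is NP-hard for $p=q\notin\{1,2,\infty\}$~\cite{ho}, and~\cite{bgglt} surveys and extends the hardness results for other pairs. The same three easy cases turn out to be the exceptions in Problem~\eqref{eq:pb}, although complexity theory plays no role below.

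\subsection{A remark on the method}

For most pairs $(p,q)$ there is no formula for the proximal operator that one could differentiate. Instead, we place the input where the operator resembles, in a limit, the orthogonal projection on a subspace. The subspace is designed so that projecting a matrix of small induced norm creates a component of large induced norm. The limiting argument is an elementary instance of the link between epi-convergence and proximal operators~\cite{attouch}.

The first construction (Section~\ref{sec:large}) also borrows two ideas from the study of extreme contractions. A contraction into a strictly convex space is rigid on the vectors where it attains its norm~\cite{lp}. Moreover, for $p>2$, a quadratic gain outweighs the cost of switching on a zero coordinate in $\ell_p$~\cite{grz,kan}. The second idea is of no use when $p\le2\le q$, and that range needs a different construction (Section~\ref{sec:hyper}).

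\section{Optimality conditions}

\paragraph{Notations} Once $p$ and $q$ are fixed, $\|\cdot\|$ stands for $\|\cdot\|_{p,q}$ and $\|\cdot\|_*$ for its dual norm. Note that $\|ba^T\|_*\le\|b\|_{q'}\|a\|_p$. A \emph{maximizer} of $U$ is a vector $a$ with $\|a\|_p=1$ and $\|Ua\|_q=\|U\|$. The $j$-th column of $U$ is $U_j$, and $\one$ is a vector of ones. We set
\[
d_p=\left|\tfrac12-\tfrac1p\right|,\qquad x\pw{s}=\operatorname{sign}(x)\,|x|^s\quad\text{(entry-wise)}.
\]
If $1<q<\infty$ and $\|o\|_q=1$, then $\|o\pw{q-1}\|_{q'}=1$, and the equality case of H\"older's inequality reads
\begin{equation}\label{eq:holder}
\ip{o\pw{q-1}}{y}\ge r\ge\|y\|_q\quad\Longrightarrow\quad y=ro .
\end{equation}

\paragraph{Gap functions} The optimality conditions say that $U=\prox_{\lambda\ell_{p,q}}(X)$ if and only if $X-U=\sum_l\mu_lb_la_l^T$, where the weights $\mu_l\ge0$ sum to $\lambda$, $\|a_l\|_p=\|b_l\|_{q'}=1$, and $b_l^TUa_l=\|U\|$. The following functions measure the failure of the last condition.

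\begin{definition}
Given a matrix $U$, finitely many pairs $(a_l,b_l)$ with $\|a_l\|_p=\|b_l\|_{q'}=1$, and weights $\mu_l>0$, the associated \emph{gap function} is
\[
g(\Phi)=\sum_l\mu_l\left(\|U+\Phi\|-b_l^T(U+\Phi)a_l\right).
\]
\end{definition}

Every term of this sum is nonnegative. With $\lambda=\sum_l\mu_l$, completing the square gives
\[
\prox_g(E)=\prox_{\lambda\ell_{p,q}}\Big(E+U+\sum_l\mu_lb_la_l^T\Big)-U .
\]
Thus $\prox_g$ is $L_{p,q}(n,m)$-Lipschitz for $\|\cdot\|$. All our polynomial lower bounds come from the next lemma.

\begin{lemma}\label{lem:limit}
Let $(g_\nu)$ be a sequence of nonnegative proper closed convex functions whose proximal operators are $L$-Lipschitz for $\|\cdot\|$. Let $\cN$ be a subspace and $W\ne0$ a matrix such that:
\begin{itemize}
\item[(H1)] $g_\nu(0)\to0$, and $g_\nu(W_\nu)\to0$ for some sequence $W_\nu\to W$;
\item[(H2)] if $\Phi_\nu\to\Phi$ along a subsequence on which $g_\nu(\Phi_\nu)$ is bounded, then $\Phi\in\cN$.
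\end{itemize}
Then the following holds.
\begin{itemize}
\item[(a)] If $W$ is the orthogonal projection of $E$ on $\cN$, then $L\ge\|W\|/\|E\|$.
\item[(b)] If $\ip WE>0$ and $E-G$ is orthogonal to $\cN$, then
\[
L\ge\frac{\ip WE^2}{2\,\|W\|_F^2\,\|E\|\,\|G\|_*}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
In case (b), multiply $E$ and $G$ by a common positive factor so that $\ip WE=\|W\|_F^2$; the claimed bound is unchanged. In both cases, let $\Phi_\nu=\prox_{g_\nu}(E)$. Comparison with $W_\nu$ gives
\[
g_\nu(\Phi_\nu)+\tfrac12\|\Phi_\nu-E\|_F^2\le\tfrac12\|W-E\|_F^2+o(1).
\]
So a subsequence converges to some $\Phi\in\cN$ with $\|\Phi-E\|_F\le\|W-E\|_F$. Since $\|\prox_{g_\nu}(0)\|_F^2\le2g_\nu(0)\to0$, we also have $\|\Phi\|\le L\|E\|$. In case (a), necessarily $\Phi=W$. In case (b), expanding the squares yields
\[
\tfrac12\|W\|_F^2\le\ip\Phi E=\ip\Phi G\le L\,\|E\|\,\|G\|_* .\qedhere
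\]
\end{proof}

\section{Description of the results}

We write $f\asymp g$ when $f/g$ lies between two positive constants that do not depend on the dimensions.

\subsection{The induced $q$-norms}

\begin{theorem}\label{thm:diag}
Let $n,m\ge3$.
\begin{itemize}
\item[(i)] If $q\in\{1,\infty\}$, then $L_{q,q}(n,m)\le3$, and no smaller constant works in all dimensions.
\item[(ii)] $L_{2,2}(n,m)\asymp\log\min(n,m)$.
\item[(iii)] For every other $q$,
\[
\frac1{14}\le\frac{L_{q,q}(n,m)}{\min(n,m)^{1/2}\,\max(n,m)^{d_q}}\le1 .
\]
\end{itemize}
\end{theorem}

The constants in (iii) do not depend on $q$. For large $n$, the function $q\mapsto L_{q,q}(n,n)$ therefore jumps at $1$, $2$ and $\infty$. For instance it is at most $3$ at $q=1$, while its lower limit as $q$ decreases to $1$ is at least $n/14$.

\subsection{All induced $\ell_p\to\ell_q$ norms}

Define
\[
\chi(p,q)=\begin{cases}
\max\left(\frac12,\ \frac1q-\frac1p\right)&\text{if } q\le2\le p,\\[2pt]
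\frac12+\min(d_p,d_q)&\text{otherwise.}
\end{cases}
\]

\begin{theorem}\label{thm:all}
For fixed $1\le p,q\le\infty$ and all $n\ge3$,
\[
L_{p,q}(n,n)\asymp\begin{cases}
1&\text{if }(p,q)\in\{(1,1),(1,\infty),(\infty,\infty)\},\\
n^{2d_q}&\text{if } p=1\text{ and }1<q<\infty,\\
n^{2d_p}&\text{if } q=\infty\text{ and }1<p<\infty,\\
\log n&\text{if } p=q=2,\\
n^{\chi(p,q)}&\text{in all other cases.}
\end{cases}
\]
\end{theorem}

\begin{corollary}\label{cor}
The constant $L_{p,q}(n,n)$ is bounded exactly for the five pairs $(1,1)$, $(1,2)$, $(1,\infty)$, $(2,\infty)$, $(\infty,\infty)$, and it is then at most $3$. It is $o(\kappa_{p,q}(n,n))$ if $p=1$, $q=\infty$ or $p=q=2$. For all other pairs, $L_{p,q}(n,n)\asymp\kappa_{p,q}(n,n)$.
\end{corollary}

\section{Proving the bounds}

The proof is divided as follows.
\begin{itemize}
\item Proposition~\ref{prop:kappa} evaluates the trivial bound.
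\item Propositions~\ref{prop:colup} and~\ref{prop:collow} treat $p=1$, and Proposition~\ref{prop:spectral} treats $p=q=2$.
\item Proposition~\ref{prop:large} gives the lower bound for $p>2$ and $1<q<\infty$. Theorem~\ref{thm:diag} is proved at that point.
\item Propositions~\ref{prop:cut} and~\ref{prop:hyper} give the lower bounds for $(p,q)=(\infty,1)$ and for $p\le2\le q$. These complete Theorem~\ref{thm:all}.
\end{itemize}

\subsection{Evaluating the trivial bound}

We use the following case of the Hardy--Littlewood inequality for bilinear forms~\cite{hl}: if $p\ge2$ and $1/q-1/p=1/2$, then $\|A\|_F\le C\|A\|_{p,q}$ with $C$ independent of the dimensions.

\begin{proposition}\label{prop:kappa}
We have $\kappa_{q,q}(n,m)\le\min(n,m)^{1/2}\max(n,m)^{d_q}$ and $\kappa_{p,q}(n,n)=O(n^{\chi(p,q)})$.
\end{proposition}

\begin{proof}
Comparing vector norms with the Euclidean norm gives
\begin{align}
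\|A\|&\le m^{(1/2-1/p)^+}\,n^{(1/q-1/2)^+}\,\|A\|_F,\label{eq:k1}\\
\|A\|_F&\le n^{1/2}\,m^{(1/p-1/2)^+}\,\|A\|,\label{eq:k2}\\
\|A\|_F&\le n^{(1/2-1/q)^+}\,m^{1/p}\,\|A\|.\label{eq:k3}
\end{align}
Here~\eqref{eq:k2} holds because every row has $\ell_{p'}$ norm at most $\|A\|$, and~\eqref{eq:k3} holds because $\|A\|_F^2$ is the average of $\|A\sigma\|_2^2$ over sign vectors $\sigma$.

For $p,q\ge2$ we get $\kappa\le\min(n^{1/2}m^{d_p},\,n^{d_q}m^{1/2})$. By transposition, this proves both claims when $p$ and $q$ are on the same side of $2$. Now let $m=n$. For $p\le2\le q$, \eqref{eq:k1} and~\eqref{eq:k2} give $\kappa\le n^{1/2+d_p}$, and transposition gives $\kappa\le n^{1/2+d_q}$. For $q\le2\le p$, define $1/\tilde q=1/2+1/p$. Then
\[
\|A\|_F\le C\|A\|_{p,\tilde q}\le Cn^{(1/2+1/p-1/q)^+}\|A\|,
\]
and~\eqref{eq:k1} contributes the factor $n^{1/q-1/p}$.
\end{proof}

\subsection{Column norms}

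When $p=1$, the norm is $\max_j\|U_j\|_q$, and the optimality conditions take the form used in~\cite{cohen} for $q=1$. If $U=\prox_{\lambda\ell_{1,q}}(X)$ and $t=\|U\|$, there are $\mu_j\ge0$ with
\begin{equation}\label{eq:kkt}
\sum_j\mu_j=\lambda,\qquad U_j=\prox_{\mu_j\|\cdot\|_q}(X_j),\qquad\|U_j\|_q=t\ \text{ if }\mu_j>0 .
\end{equation}
Moreover $U_j$ is the Euclidean projection $P_t(X_j)$ of $X_j$ on the $\ell_q$ ball of radius $t$.

\begin{proposition}\label{prop:colup}
For all $q$, $L_{1,q}(n,m)\le3n^{2d_q}$. For $q\in\{1,2,\infty\}$, $L_{1,q}(n,m)\le3$. Finally $L_{1,1}(n,2)\ge3(n-1)/(n+1)$.
\end{proposition}

\begin{proof}
Let $f_\mu(x)=\|\prox_{\mu\|\cdot\|_q}(x)\|_q$, which is nonincreasing in $\mu$. Let $K$ be a common Lipschitz constant, for $\|\cdot\|_q$, of all the maps $f_\mu$ and $P_t$. Euclidean nonexpansiveness allows $K=n^{d_q}$. For $q=\infty$ one may take $K=1$, since $P_t$ clips the entries and $f_\mu(x)=\min\{t\ge0:\sum_i(|x_i|-t)^+\le\mu\}$.

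Let $\delta=\|X-X'\|$, and use primes for the quantities attached to $X'$. Both families of multipliers sum to $\lambda$, so some $j$ satisfies $\mu_j'>0$ and $\mu_j'\ge\mu_j$. Then
\[
t'=f_{\mu_j'}(X_j')\le f_{\mu_j}(X_j')\le f_{\mu_j}(X_j)+K\delta\le t+K\delta .
\]
By symmetry $|t-t'|\le K\delta$. If $t=0$, this already gives $\|U'-U\|\le K\delta$. Otherwise, dilating a ball preserves its normal cones, so for every $j$,
\[
P_{t'}\big(X_j+(t'/t-1)U_j\big)=(t'/t)\,U_j .
\]
Hence $\|U_j'-U_j\|_q\le K(\delta+|t-t'|)+|t-t'|\le(K^2+2K)\delta$. This proves the first claim, and the second one for $q\in\{2,\infty\}$.

For $q=1$, the column-wise proximal operator is the soft thresholding $S_\mu$, which is $1$-Lipschitz for $\|\cdot\|_1$. The argument above therefore gives $|t-t'|\le\delta$. Fix $j$, assume by symmetry that $\mu_j'\ge\mu_j$, and let $Y=S_{\mu_j}(X_j')$. Then $\|Y-U_j\|_1\le\delta$. If $\mu_j'=\mu_j$, then $Y=U_j'$. If $\mu_j'>\mu_j$, then $U_j'$ is obtained from $Y$ by moving every entry towards zero, so
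\[
\|Y-U_j'\|_1=\|Y\|_1-t'\le t+\delta-t'\le2\delta .
\]
In both cases $\|U_j'-U_j\|_1\le3\delta$.

For the last claim, take $\lambda=2$, $X=[\,2\cdot\one,\ (n+1)e_1\,]$ and $X'=X+\delta[\,e_1,\ -e_1\,]$ with $\delta>0$ small. Conditions~\eqref{eq:kkt} hold with $\mu=(1,1)$ and $\mu'=(1+\eta,1-\eta)$, where $\eta=2\delta/(n+1)$. The first column of the output moves by $\delta e_1-\eta\one$, which has $\ell_1$ norm $3\delta(n-1)/(n+1)$.
\end{proof}

The factor $n^{d_q}$ is paid twice in this proof, first from $X$ to $t$ and then from $t$ to $U$. Both losses can occur together, in different columns.

\begin{proposition}\label{prop:collow}
For $1<q<\infty$ and $m\ge2$, $L_{1,q}(n,m)\ge\frac12\min(m-1,\ n^{2d_q}/16)$.
\end{proposition}

\begin{proof}
Let $w$ be the vector $e_1+\one/\sqrt n$ normalized in $\ell_2$. Then $\omega:=\|w\|_q\|w\|_{q'}\ge n^{d_q}/4$. Set
\[
u=w/\|w\|_q,\qquad\zeta=w/\|w\|_{q'},\qquad x=\zeta\pw{q'-1},\qquad\phi=\|w\|_{q'}\,w,
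\]
so that $\|x\|_q=\ip\zeta x=\ip\zeta\phi=1$ and $\|\phi\|_q=\omega$. Let $\cN$ consist of the matrices $[su,\dots,su,\psi]$ with $s\in\R$ and $\ip\zeta\psi=s$. It is the orthogonal sum of the line through $[u,\dots,u,\phi]$ and of the matrices $[0,\dots,0,\psi]$ with $\psi\perp w$. The projection of $E=[x,\dots,x,0]$ on $\cN$ is therefore
\[
W=c\,[u,\dots,u,\phi],\qquad c=\frac{(m-1)\,\omega}{m-1+\omega^2}.
\]
We have $\|E\|=1$ and $\|W\|\ge c\omega\ge\frac12\min(m-1,\omega^2)$, so it remains to check the hypotheses of Lemma~\ref{lem:limit}.

With $V=\nu[u,\dots,u,x]+\Phi$, consider the gap function
\[
g_\nu(\Phi)=\mu_\nu\sum_{j<m}\big(\|V\|-\ip{u\pw{q-1}}{V_j}\big)+\mu_\nu'\big(\|V\|-\ip\zeta{V_m}\big).
\]
It vanishes at $0$. Let $c_\nu=\|\nu x+c\phi\|_q-\nu$, which tends to $c$ because $\zeta$ is the gradient of $\|\cdot\|_q$ at $x$. For $W_\nu=[c_\nu u,\dots,c_\nu u,c\phi]$ we find $g_\nu(W_\nu)=\mu_\nu'(c_\nu-c)$. So (H1) holds if $\mu_\nu'\to\infty$ slowly enough.

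By~\eqref{eq:holder} and compactness, we can choose $\mu_\nu$ so large that the conditions $\|y\|_q\le r\le2\nu$ and $r-\ip{u\pw{q-1}}y\le\nu/\mu_\nu$ imply $\|y-ru\|_q\le1/\nu$. If $\Phi_\nu$ and $g_\nu(\Phi_\nu)$ are bounded, the first $m-1$ columns of $\Phi_\nu$ then equal $(\|V\|-\nu)u+o(1)$. The inner product of its last column with $\zeta$ is $\|V\|-\nu+o(1)$. This is (H2).
\end{proof}

\subsection{The spectral norm}

\begin{proposition}\label{prop:spectral}
With $d=\min(n,m)\ge2$ and $C_d$ as in~\eqref{eq:davies}, $\frac12(C_{d-1}-3)\le L_{2,2}(n,m)\le C_{3d}+1$.
\end{proposition}

\begin{proof}
The proximal operator clips the singular values $\sigma_i$ at the level $t=\min\{s\ge0:\sum_i(\sigma_i-s)^+\le\lambda\}$. By Weyl's inequality, $|t-t'|\le\delta:=\|X-X'\|$. Clipping $X'$ at $t$ instead of $t'$ thus changes the result by at most $\delta$.

By orthogonal invariance, we may assume that both $X$ and $X'$ have $d$ columns and at most $2d$ rows. Clipping $X$ at $t$ amounts to applying the odd function $s\mapsto\frac12(|s+t|-|s-t|)$ to the symmetric matrix $\left(\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\right)$. The upper bound follows from~\eqref{eq:davies}.

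For the lower bound, take symmetric $A,B$ of size $d-1$ and append to both a diagonal entry equal to $1$. Let $X=RI+A$ and $X'=RI+B$ with $R$ large, and let $\lambda$ be the sum of the positive eigenvalues of $A$. Then $t=R$. The output at $X$ is $RI+\frac12(A-|A|)$, and the output at $X'$ is within $\delta$ of $RI+\frac12(B-|B|)$. Hence $\||A|-|B|\|\le(2L+3)\delta$.
\end{proof}

\subsection{The range $p>2$}\label{sec:large}

The idea is to build a rigid matrix out of two blocks which have the same Frobenius norm and very different induced norms. Pushing on one block then moves the other.

\begin{proposition}\label{prop:large}
Let $2<p\le\infty$ and $1<q<\infty$. For all positive integers $n_0,m_0,h,k$,
\[
L_{p,q}(n_0+2hk,\ m_0+k)\ge\frac14\;m_0^{\frac12-\frac1p}\;n_0^{\frac1q-\frac12}\;(2h)^{\frac12-\frac1q}\;k^{\frac12-(\frac1q-\frac1p)^+}.
\]
\end{proposition}

\begin{proof}
Let $u=\one/\sqrt{n_0}\in\R^{n_0}$, $v=\one/\sqrt{m_0}\in\R^{m_0}$ and $\gamma=(2hk)^{-1/2}$. Let $D\in\R^{2hk\times k}$ have columns with disjoint supports, each with $h$ entries $\gamma$ and $h$ entries $-\gamma$. For $\eps>0$, set
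\[
G=\begin{pmatrix}uv^T&0\\0&0\end{pmatrix},\qquad
E=\begin{pmatrix}0&0\\0&D\end{pmatrix},\qquad
W=\begin{pmatrix}uv^T&0\\\eps\one v^T&D\end{pmatrix}.
\]
Then $\|G\|_*\le\|u\|_{q'}\|v\|_p$ and $\|E\|=\gamma(2h)^{1/q}k^{(1/q-1/p)^+}$, so it suffices to prove $L\ge1/(4\|E\|\|G\|_*)$. We may assume $\|G\|>\|E\|$. Indeed, otherwise $\|E\|\|G\|_*\ge\|G\|\|G\|_*\ge\|G\|_F^2=1$, and $L\ge1$ is enough.

For $a=(x,y)$ and $\xi=\ip vx$, we have
\begin{equation}\label{eq:Wa}
\|Wa\|_q^q=\|u\|_q^q\,|\xi|^q+h\sum_{j\le k}\big(|\eps\xi+\gamma y_j|^q+|\eps\xi-\gamma y_j|^q\big).
\end{equation}
Let $a$ be a maximizer of $W$. Since $\|W\|\ge\|G\|>\|E\|$, we have $\xi\ne0$. Averaging the entries of $x$ preserves $Wa$ and does not increase $\|a\|_p$, so we may assume $x=\xi v$. No coordinate $y_j$ vanishes. Otherwise, changing it to a small $\tau$ would increase~\eqref{eq:Wa} by at least a positive multiple of $\tau^2$, while $\|a\|_p$ would increase by $o(\tau^2)$ because $p>2$.

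By~\eqref{eq:Wa}, all the vectors $a_l=(\xi v,\pm y_1,\dots,\pm y_k)$ are maximizers. Their span contains $(v,0)$ and every $(0,e_j)$, hence all the rows of $E$ and $G$. Let $b_l=(Wa_l/\|W\|)\pw{q-1}$ and
\[
g_\nu(\Phi)=\nu\sum_l\big(\|\Phi\|-b_l^T\Phi a_l\big).
\]
These gap functions vanish at $0$ and at $W$, which gives (H1). If $\Phi$ is a limit as in (H2), then $b_l^T\Phi a_l=\|\Phi\|$ for all $l$. By~\eqref{eq:holder}, $\Phi a_l=cWa_l$ with $c=\|\Phi\|/\|W\|$. Since $\ip WE=\ip WG=1$, it follows that $\ip\Phi E=c=\ip\Phi G$. So (H2) holds for $\cN=(E-G)^\perp$. Apply Lemma~\ref{lem:limit}(b) and let $\eps\to0$, so that $\|W\|_F^2\to2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diag}]
Parts (i) and (ii) follow from Propositions~\ref{prop:colup} and~\ref{prop:spectral}, and the upper bound in (iii) from Proposition~\ref{prop:kappa}. For the lower bound, we may assume $2<q<\infty$ by transposition. Apply Proposition~\ref{prop:large} with
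\[
k=\min\left(\left\lfloor\tfrac m2\right\rfloor,\left\lfloor\tfrac{n-1}2\right\rfloor\right),\qquad h=\left\lfloor\tfrac{n-1}{2k}\right\rfloor,\qquad n_0=1,\qquad m_0=m-k .
\]
We have $\min(n,m)/4\le k\le\min(n,m)/2$, $2h\ge n/(3k)$ and $m_0\ge m/2$. Hence $2hm_0\ge\max(n,m)/3$, and
\[
L\ge\tfrac14\sqrt k\,(2hm_0)^{d_q}\ge\frac{\min(n,m)^{1/2}\max(n,m)^{d_q}}{8\sqrt3}.\qedhere
\]
\end{proof}

\subsection{The corner $(p,q)=(\infty,1)$}

Here~\eqref{eq:holder} is not available, even after transposition. We work on a face of the dual ball instead.

\begin{proposition}\label{prop:cut}
If $n=2k^2+2$, then $L_{\infty,1}(n,n)\ge k^2/16-1$.
\end{proposition}

\begin{proof}
The dual unit ball $B_*$ is the convex hull of the matrices $ba^T$ with $a,b\in\{\pm1\}^n$. The projection on $B_*$ is the identity minus $\prox_{\ell_{\infty,1}}$, so it is $(L+1)$-Lipschitz. Maximizing the trace over $B_*$ selects the face spanned by the matrices $aa^T$. Write $a=(x,c,y,c')$ with $x,y\in\{\pm1\}$ and $c,c'\in\{\pm1\}^{k^2}$. The quantity
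\[
(\one^Tc-kx)^2+(\one^Tc'-ky)^2
\]
is nonnegative and linear in $aa^T$. The vertices where it vanishes therefore span a face $F$ of the polytope $B_*$. Let $f$ be an affine function which is nonnegative on $B_*$ and vanishes there exactly on $F$.

Let $E$ have a single entry $1$, in position $(x,y)$. Let $G$ equal $k^{-2}$ on the block $(c,c')$ and zero elsewhere. Then $\|E\|=1$ and $\|G\|_*\le k^{-2}$. At every vertex of $F$, $\ip{aa^T}E=xy=\ip{aa^T}G$.

Let $c,c'$ be independent and uniform among the sign vectors with sum $k$, and let $Z_\pm\in F$ be the expectation of $aa^T$ for $a=(1,c,\pm1,\pm c')$. The matrix $W=Z_+-Z_-$ has zero diagonal blocks and two off-diagonal blocks $2ww^T$, where $w=(1,\one/k)$. Hence $\|W\|_F^2=32$ and $\ip WE=2$.

Set $g_\nu(\Phi)=\nu f(Z_-+\Phi)$ if $Z_-+\Phi\in B_*$, and $g_\nu(\Phi)=+\infty$ otherwise. Up to translations, $\prox_{g_\nu}$ is the projection on $B_*$. Hypotheses (H1) and (H2) hold with $\cN=(E-G)^\perp$, and Lemma~\ref{lem:limit}(b) gives $L+1\ge k^2/16$.
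\end{proof}

\subsection{The range $p\le2\le q$}\label{sec:hyper}

Let $1<p\le2\le q<\infty$ with $(p,q)\ne(2,2)$. After a transposition if necessary, we assume throughout this subsection that
\[
1<q'\le p\le2\le p'\le q,\qquad q>2 .
\]
Then $\chi(p,q)=1/p$. We use the Hausdorff--Young inequality $\|Hz\|_{p'}\le k^{1/p'}\|z\|_p$, which holds for every $k\times k$ Hadamard matrix $H$ by the Riesz--Thorin theorem.

\subsubsection{A small matrix with nearly dependent maximizers}

\begin{lemma}\label{lem:gadget}
There is a convergent sequence of $4\times4$ matrices $\Gamma_\nu$ of norm $1$, with last column $\tau_\nu e_1$ and $0<\tau_\nu\to0$, having the following property. Each $\Gamma_\nu$ has maximizers $\alpha^1,\dots,\alpha^4$, which converge as $\nu\to\infty$, such that the numbers $(\Gamma_\nu\alpha^l)_1$ have positive limits and
\begin{equation}\label{eq:dep}
\sum_{l=1}^4c_l\,\alpha^l=(0,0,0,\eps_\nu),\qquad\eps_\nu:=\tau_\nu^{1/(p-1)},
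\end{equation}
for some coefficients $c_l$ that stay bounded.
\end{lemma}

\begin{proof}
For $\theta\in[0,1]$, $\eta\in(0,1]$ and $a=(a_1,a_2,s',s)$, let
\[
Ma=\big(\theta(a_1+a_2+\eta s),\ \theta(a_1-a_2+\eta s'),\ (1-\theta)a_1,\ (1-\theta)a_2\big).
\]
The maps $a\mapsto\tilde a=(a_2,a_1,-s',s)$ and $a\mapsto(a_1,-a_2,s,s')$ preserve the set of maximizers. They generate all signed permutations of $(a_1,a_2)$. Write $\omega(a)=\min(|a_1|,|a_2|)$.

For $\theta=0$, $e_1$ is a maximizer, with $\omega=0$. For $\theta=1$, the Hausdorff--Young inequality and $q'\le p\le p'$ give $\|M^Tb\|_{p'}^{p'}\le(2+\eta^{p'})\|b\|_{q'}^{p'}$. So $\|M\|$ is the $\ell_{p'}$ norm of the first row, and a multiple of $(1,1,0,\eta^{p'-1})$ is a maximizer, with $\omega\ge1/3$.

Fix $\eta$. The values of $\theta$ admitting a maximizer with $\omega\le1/4$, and those admitting one with $\omega\ge1/4$, form two nonempty closed sets which cover $[0,1]$. Choose $\theta=\theta(\eta)$ in both. By symmetry, $M$ then has a maximizer $a^+$ with $a_1\ge a_2\ge1/4$, and a maximizer $a^-$ with $a_1\ge-a_2\ge0$ and $|a_2|\le1/4$.

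Let $\eta\to0$ along a sequence on which $\theta$ and $a^\pm$ converge. The limit of $\theta$ is positive, because for $\theta=0$ all maximizers have $\omega=0$ (recall $p<q$). Set $\Gamma_\nu=M/\|M\|$ and $\gamma=\theta/\|M\|$, so that $\tau_\nu=\gamma\eta$ and $\gamma$ has a limit $\gamma_0>0$.

A maximizer satisfies the Lagrange condition $a\pw{p-1}=\Gamma_\nu^T(\Gamma_\nu a)\pw{q-1}$. Writing $\rho=(\Gamma_\nu a)_1$ and $\beta=(q-1)/(p-1)>1$, this gives $|s'|\le\eps_\nu$ and $s=\eps_\nu\,\rho\pw\beta$. In the limit, therefore, $|a_1|^p+|a_2|^p=1$. So $\sigma=a_1+a_2$ tends to some $\sigma_+>1$ for $a^+$, and to some $\sigma_-\in[1/2,1]$ for $a^-$. Correspondingly $\rho\to\gamma_0\sigma_\pm>0$.

Take the four maximizers $a^+,\tilde a^+,a^-,\tilde a^-$. The vectors $a$ and $\tilde a$ have the same $\rho$, and
\[
(a+\tilde a)/\sigma=(1,\ 1,\ 0,\ 2\eps_\nu\rho^\beta/\sigma).
\]
Subtracting this identity for $a^-$ from the one for $a^+$ leaves $(0,0,0,\eps_\nu\Delta)$, where $\Delta\to2\gamma_0^\beta(\sigma_+^{\beta-1}-\sigma_-^{\beta-1})>0$. Dividing by $\Delta$ gives~\eqref{eq:dep}.
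\end{proof}

\subsubsection{Assembling many copies}

Each copy of $\Gamma_\nu$ will impose one linear constraint of our choice, with a strength of order $\eps_\nu^2$. The copies share some columns, but they interfere only at order $\eps_\nu^q$, which is smaller since $q>2$.

\begin{proposition}\label{prop:hyper}
If $k\ge2$ is a power of two, then $L_{p,q}(6k+1,4k+1)\ge k^{1/p}/40$.
\end{proposition}

\begin{proof}
Write an input vector as $a=(a_0,z,v_1,\dots,v_k)\in\R\times\R^k\times(\R^3)^k$. The rows consist of $2k+1$ \emph{outer} rows, labelled $0,1^\pm,\dots,k^\pm$, and of $k$ groups of four \emph{inner} rows.

\medskip\noindent\underline{Step 1: the subspace.}
Delete the constant column of the Sylvester--Hadamard matrix of size $k$, and let $h_1,\dots,h_k\in\{\pm1\}^{k-1}$ be the rows of what remains. Then $\sum_ih_i=0$. Let $x_i$ be the vector $(h_i,-\sqrt k)$ normalized in $\ell_p$.

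For a matrix $\Phi$, restrict the outer rows to the columns acting on $z$. Let $\phi_0\in\R^k$ be row $0$, and let $\phi_i$ be half of row $i^+$ minus half of row $i^-$. Define
\[
\cN=\Big\{\Phi:\ \ip{\phi_i}{x_i}=0\ \ (1\le i\le k),\quad\sum_{i=1}^k\phi_i=\sqrt k\,\phi_0\Big\}.
\]
Let $[\psi_0;\psi_i]$ denote the matrix which maps $a$ to $\ip{\psi_0}z$ in row $0$, to $\pm\ip{\psi_i}z$ in rows $i^\pm$, and to zero in the inner rows. Set
\[
E=\big[0;\tfrac1{2k}(h_i,0)\big],\qquad G=[e_k;0],\qquad W=[(k-1)e_k;w_i],\quad w_i=\big(h_i,\tfrac{k-1}{\sqrt k}\big).
\]
Then $W\in\cN$. For every $\Phi\in\cN$,
\[
\ip\Phi E=\frac1k\sum_i\ip{\phi_i}{(h_i,0)}=\frac1{\sqrt k}\sum_i(\phi_i)_k=(\phi_0)_k=\ip\Phi G .
\]
Moreover $\ip WE=k-1$, $\|W\|_F^2\le5k^2$ and $\|G\|_*\le1$. The Hausdorff--Young inequality and $p'\le q$ give $\|E\|\le k^{-1/p}$. The proposition thus follows from Lemma~\ref{lem:limit}(b), once gap functions are found for $\cN$ and for some positive multiple of $W$.

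\medskip\noindent\underline{Step 2: the base matrices.}
Let $y$ have entry $-2\sqrt k$ in row $0$, $\pm1$ in rows $i^\pm$, and zero in the inner rows. Let $u$ be the unit vector of $\ell_q$ such that $u\pw{q-1}$ is a positive multiple of $y$. Given $a$, put $s_i=\ip{x_i\pw{p-1}}z$ and let $\rho_i$ be the first coordinate of $\Gamma_\nu(v_i,s_i)$. For a small $\delta>0$, define $U_\nu a$ as follows:
\begin{itemize}
\item the $i$-th inner group contains $\Gamma_\nu(v_i,s_i)$, with its first coordinate multiplied by $(1-2\delta^q)^{1/q}$;
\item rows $i^\pm$ contain $\delta\rho_i+a_0u_{i^\pm}$, and row $0$ contains $a_0u_0$.
\end{itemize}
We claim that, for a suitable fixed $\delta$ and all large $\nu$,
\begin{equation}\label{eq:claim}
1\le\|U_\nu+tW\|\le1+C\eps_\nu^q\qquad\text{for } t\in\{0,\delta\}.
\end{equation}
In this step, positive constants $c,C$ depend only on $p,q,k$. The lower bound holds because the column acting on $a_0$ is $u$.

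Write $M=U_\nu+tW$. As $\delta\to0$ and $\nu\to\infty$, $M$ tends to a block diagonal matrix which ignores $z$ and has blocks of norm $1$ acting on $a_0,v_1,\dots,v_k$. Since $p<q$, every maximizer of this limit is supported on a single block. By compactness, given $r>0$, the following holds for all small $\delta$ and large $\nu$: every maximizer $a$ of $M$ has $\ell_p$ norm at most $r$ outside one block. We choose $r$ small, then $\delta$ small, and use Taylor's inequality
\begin{equation}\label{eq:taylor}
|A+B|^q\le|A|^q+qA\pw{q-1}B+C\big(|A|^{q-2}B^2+|B|^q\big)\qquad(A,B\in\R).
\end{equation}

\emph{Case 1: the block is $a_0$.} Let $\xi$ collect the other coordinates of $a$. On the outer rows, $Ma$ is $a_0u$ plus a vector of norm at most $C\delta\|\xi\|_p$. That vector is orthogonal to $y$, because $\delta\rho_i$ appears in both rows $i^\pm$ and $y^TW=0$. The linear terms of~\eqref{eq:taylor} therefore cancel. The inner rows depend only on $\xi$, and so
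\[
\|Ma\|_q^q\le|a_0|^q+C(\delta^2+r^{q-2})\|\xi\|_p^2\le|a_0|^p+\|\xi\|_p^p=1 .
\]

\emph{Case 2: the block is $v_i$.} Let $\xi$ collect $a_0$ and the $v_j$ with $j\ne i$. Put $s=s_i$, $z'=z-sx_i$ and $Q=\|\xi\|_p^2+\|z'\|_2^2$. The function $\|\cdot\|_p^p$ is strongly convex on $[-1,1]^k$, and its gradient at $sx_i$ is orthogonal to $z'$. Hence $\|z\|_p^p\ge|s|^p+c\|z'\|_2^2$, and
\begin{equation}\label{eq:cost}
1=\|a\|_p^p\ge\|v_i\|_p^p+|s|^p+cQ .
\end{equation}
Since $\ip{w_i}{x_i}=0$, rows $i^\pm$ of $Ma$ equal $\delta\rho_i\pm T$ with $T=a_0u_{i^+}+t\ip{w_i}{z'}$. Here $|\rho_i|\le1$ and $T^2\le CQ$. Apart from these two rows and the $i$-th inner group, all entries of $Ma$ are linear in $(\xi,z',s)$. So~\eqref{eq:taylor} gives
\[
\|Ma\|_q^q\le\|\Gamma_\nu(v_i,s)\|_q^q+C(\delta^{q-2}+r^{q-2})\,Q+C|s|^q .
\]
For small $r$ and $\delta$, subtracting~\eqref{eq:cost} yields
\begin{equation}\label{eq:two}
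0\le\|M\|^q-1\le\|\Gamma_\nu(v_i,s)\|_q^q-\|v_i\|_p^p-|s|^p+C|s|^q .
\end{equation}
We bound the right-hand side in two ways. First, $\|\Gamma_\nu(v_i,s)\|_q\le\|v_i\|_p+\tau_\nu|s|$, so it is at most $C\tau_\nu|s|-\frac12|s|^p$ for small $r$. As it is nonnegative, $|s|\le C\eps_\nu$. Second, $\|\Gamma_\nu(v_i,s)\|_q^q\le\|(v_i,s)\|_p^q\le\|(v_i,s)\|_p^p$, so it is at most $C|s|^q$. Together with~\eqref{eq:two}, this proves~\eqref{eq:claim}.

\medskip\noindent\underline{Step 3: the gap functions and (H1).}
We use $4k+1$ pairs $(a,b)$. In the first one, $a$ is the basis vector with $a_0=1$, and $b=u\pw{q-1}$. The others are indexed by $i\le k$ and $l\le4$. Write $\alpha^l=(v,s)$, and let $a^{il}$ have $v_i=v$, $z=sx_i$ and all other coordinates zero. Let $o^{il}$ be the vector $U_\nu a^{il}$ with all entries erased, except those in rows $i^\pm$ and in the $i$-th inner group. Then $\|a^{il}\|_p=\|o^{il}\|_q=1$, and we set $b^{il}=(o^{il})\pw{q-1}$. The vector $b^{il}$ vanishes in row $0$ and has equal entries in rows $i^\pm$.

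All these pairs satisfy $b^TU_\nu a=1$ and $b^TWa=0$. Let $g_\nu$ be their gap function at $U_\nu$, with all weights equal to $\eps_\nu^{-(q+2)/2}$. By~\eqref{eq:claim}, $g_\nu(0)$ and $g_\nu(\delta W)$ are $O(\eps_\nu^{(q-2)/2})$. So (H1) holds for $\delta W$.

\medskip\noindent\underline{Step 4: (H2).}
Let $\Phi_\nu\to\Phi$ with $g_\nu(\Phi_\nu)$ bounded, and let $V$ be the limit of $V_\nu=U_\nu+\Phi_\nu$. For each of the pairs,
\begin{equation}\label{eq:gap}
0\le\|V_\nu\|-b^TV_\nu a=o(\eps_\nu^2).
\end{equation}
The columns of $U_\nu$ acting on $z$ tend to zero, so it suffices to show that $V\in\cN$. We may assume $V\ne0$.

For the first pair, \eqref{eq:gap} shows that the $a_0$ coordinate of $V^Tb$ equals $\|V\|$, which is at least $\|V^Tb\|_{p'}$. As $p'<\infty$, all the other coordinates vanish. Since $b$ is a multiple of $y$, this gives $\sum_i\phi_i=\sqrt k\,\phi_0$ for $V$.

Now fix $i$ and $l$. Write the entries of $w=V_\nu a^{il}$ in rows $i^\pm$ as $A\pm B$, and let $\bar w$ be $w$ with both of them replaced by $A$. Passing to the limit in~\eqref{eq:gap} and using~\eqref{eq:holder}, we get $w-\|V\|o^{il}\to0$. Thus $A$ has the same limit as $\|V\|\,\delta\,(\Gamma_\nu\alpha^l)_1$, which is positive. Since $\ip{b^{il}}w=\ip{b^{il}}{\bar w}\le\|\bar w\|_q$ and $\|w\|_q\le\|V_\nu\|$, \eqref{eq:gap} also gives $\|w\|_q^q-\|\bar w\|_q^q\le o(\eps_\nu^2)$. On the other hand, by convexity,
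\[
\|w\|_q^q-\|\bar w\|_q^q\ge2(A^2+B^2)^{q/2}-2|A|^q\ge q|A|^{q-2}B^2 .
\]
Therefore $B=o(\eps_\nu)$. In other words, if $\psi_\nu$ is half the difference of rows $i^+$ and $i^-$ of $V_\nu$, then $\ip{\psi_\nu}{a^{il}}=o(\eps_\nu)$ for $l=1,\dots,4$. By~\eqref{eq:dep}, the vector $\sum_lc_la^{il}$ has $z=\eps_\nu x_i$ and no other nonzero coordinate. Taking its inner product with $\psi_\nu$ and dividing by $\eps_\nu$, we obtain $\ip{\phi_i}{x_i}=0$ for $V$. Hence $V\in\cN$.
\end{proof}

\subsection{Collecting the cases}

\begin{proof}[Proof of Theorem~\ref{thm:all} and Corollary~\ref{cor}]
Propositions~\ref{prop:colup} and~\ref{prop:collow} settle $p=1$, and $q=\infty$ by transposition. Proposition~\ref{prop:spectral} settles $p=q=2$. In the other cases, the upper bound is Proposition~\ref{prop:kappa}. Up to transposition, which preserves $\chi$, these cases are $(\infty,1)$, the range of Section~\ref{sec:hyper}, and the range $p>2$, $1<q<\infty$. The first two follow from Propositions~\ref{prop:cut} and~\ref{prop:hyper} and from monotonicity in the dimensions.

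For the third, apply Proposition~\ref{prop:large} with $h=1$ and $m_0=\lfloor n/3\rfloor$. If $q\ge2$, take $n_0=1$ and $k=m_0$. The exponent obtained is $d_p+\frac12-(d_p-d_q)^+=\chi(p,q)$. If $q<2$, take $n_0=m_0$. Then $k=m_0$ gives the exponent $\frac12$, and $k=1$ gives $\frac1q-\frac1p$.

For the corollary, it remains to bound $\kappa$ from below in the exceptional cases. We have $\kappa_{2,2}(n,n)=\sqrt n$. Comparing matrices with one nonzero column and matrices with $n$ equal columns gives $\kappa_{1,q}(n,n)\ge n^{1/2+d_q}$, and $2d_q<\frac12+d_q$ for $1<q<\infty$.
\end{proof}

\section{Discussion}

\subsection{Applications}

Consider one proximal gradient step with step size $\gamma$, in which the gradient is known up to an error $\delta$ in the norm used as a regularizer. For $\ell_{1,1}$ and $\ell_{\infty,\infty}$, the new iterate is known up to $3\gamma\delta$ in that norm, whatever the size of the matrix. By Theorem~\ref{thm:diag}, the two norms studied in~\cite{cohen} are the only induced $q$-norms with such a dimension-free guarantee.

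The results also hold for errors measured in the dual norm. Indeed, a proximal operator is a gradient, so its Jacobian is symmetric almost everywhere, and a symmetric map has the same operator norm for $\|\cdot\|$ and for $\|\cdot\|_*$. For example, the projection on a ball of the norm $\sum_j\max_i|x_{ij}|$, computed in~\cite{quattoni,condat}, is $4$-Lipschitz for that norm.

\subsection{Where the bad inputs lie}

The proximal operator vanishes exactly when $\lambda\ge\|X\|_*$; for $\ell_{1,1}$ this threshold is the number $\lambda_{\max}$ of~\cite{cohen}. In Proposition~\ref{prop:large}, the base input $X=\nu\sum_lb_la_l^T$ satisfies $\lambda=\|X\|_*$. So the worst order in Theorem~\ref{thm:diag}(iii) already occurs at the start of the regularization path.

These inputs depend on $q$, and they are much larger than the perturbation applied to them. This is why the jumps of $L_{q,q}$ are compatible with the continuity in $q$ of the proximal operator at a fixed input.

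\subsection{Remaining questions}

The bounds are worst-case, and they say nothing about typical inputs. For $p\ne q$, the order has been determined in general for square matrices only. Finally, the Euclidean projection on a ball of the induced norm itself is a different map, since it fixes $\|U\|$ rather than $\lambda$. The proof of Proposition~\ref{prop:large} does not apply to it.

\begin{thebibliography}{99}
\bibitem{attouch} H. Attouch. \emph{Variational Convergence for Functions and Operators}. Pitman, 1984.
\bibitem{bejar} B. B\'ejar, I. Dokmani\'c and R. Vidal. The fastest $\ell_{1,\infty}$ prox in the west. arXiv:1910.03749, 2019.
\bibitem{bhatia} R. Bhatia. Modulus of continuity of the matrix absolute value. \emph{Indian J. Pure Appl. Math.}, 41, 2010.
\bibitem{bgglt} V. Bhattiprolu, M. Ghosh, V. Guruswami, E. Lee and M. Tulsiani. Approximability of $p\to q$ matrix norms: generalized Krivine rounding and hypercontractive hardness. In \emph{Proc. SODA}, 2019.
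\bibitem{cohen} J. E. Cohen. Computing the proximal operator of the $\ell_1$ induced matrix norm. arXiv:2005.06804, 2020.
\bibitem{condat} L. Condat. Linear-time projection onto the $\ell_{1,\infty}$ norm ball. arXiv:2612.41356, 2026.
\bibitem{davies} E. B. Davies. Lipschitz continuity of functions of operators in the Schatten classes. \emph{J. London Math. Soc.}, 37, 1988.
\bibitem{davydov} A. Davydov, S. Jafarpour, A. V. Proskurnikov and F. Bullo. Non-Euclidean monotone operator theory and applications. \emph{J. Mach. Learn. Res.}, 25, 2024.
\bibitem{grz} R. Grza\'slewicz. Extreme operators on 2-dimensional $l_p$-spaces. \emph{Colloq. Math.}, 44, 1981.
\bibitem{hl} G. H. Hardy and J. E. Littlewood. Bilinear forms bounded in space $[p,q]$. \emph{Quart. J. Math.}, 5, 1934.
\bibitem{ho} J. M. Hendrickx and A. Olshevsky. Matrix $p$-norms are NP-hard to approximate if $p\ne1,2,\infty$. \emph{SIAM J. Matrix Anal. Appl.}, 31, 2010.
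\bibitem{kan} C.-H. Kan. A class of extreme $L_p$ contractions, $p\ne1,2,\infty$, and real $2\times2$ extreme matrices. \emph{Illinois J. Math.}, 30, 1986.
\bibitem{kato} T. Kato. Continuity of the map $S\to|S|$ for linear operators. \emph{Proc. Japan Acad.}, 49, 1973.
\bibitem{lp} J. Lindenstrauss and M. A. Perles. On extreme operators in finite-dimensional spaces. \emph{Duke Math. J.}, 36, 1969.
\bibitem{moreau} J.-J. Moreau. Proximit\'e et dualit\'e dans un espace hilbertien. \emph{Bull. Soc. Math. France}, 93, 1965.
\bibitem{quattoni} A. Quattoni, X. Carreras, M. Collins and T. Darrell. An efficient projection for $\ell_{1,\infty}$ regularization. In \emph{Proc. ICML}, 2009.
\bibitem{sra} S. Sra. Fast projections onto mixed-norm balls with applications. arXiv:1204.1437, 2012.
\end{thebibliography}

\end{document}
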